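# How Fast Can Consensus over Digraphs Be Stopped with a Few Bits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, You and Wu stop a consensus algorithm on a digraph of diameter $D$ by attaching a counter of about $\log_2 D$ bits to each message. This paper determines what is lost when the counter is replaced by one of $q$ symbols. We consider deterministic synchronous rules on fixed digraphs whose nodes know $D$ but not the topology. No node may stop before global $\delta$-consensus, and all nodes must stop within $D+\Delta$ slots of global $\epsilon$-consensus. Let $B=\binom{q+\Delta+1}{q}$. We prove that no such rule exists if $D\ge 8B$, for any $\epsilon\le\delta$ and even with unlimited memory. We also construct one whenever $D+\Delta\le B/8$ and $\delta\ge 2D\epsilon$. For such $\delta$, the optimal delay is therefore $D+\Theta(\sqrt D)$ with one bit, and $D+\Theta(D^{1/2^b})$ with any fixed number $b$ of bits.

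## I. Introduction

A consensus algorithm converges only in the limit, so each node needs a rule that tells it when to stop. Xie, You and Wu [1] formulated this local stopping problem and asked for two properties: the rule should add few bits to each message, and it should react quickly once the nodes agree. In their solution every node broadcasts a counter in $\{0,\dots,D\}$, where $D$ is the diameter. All nodes stop within $D+1$ slots of global $\epsilon$-consensus, and none stops before global $(D\epsilon)$-consensus. This work asks how far the two properties can be improved together.

Existing rules lie at two extremes. Fast rules use long messages. Besides [1], these include the earlier counter of Szymanski, Shi and Prywes [2], and the method of Alkhraijah and Molzahn [3], which attains delay $D$ for monotone local criteria by sending a time stamp and one bit for every node. Rules that restart a test every $D$ slots, as in Yadav and Salapaka [4] and, for vector states, Melbourne et al. [5], may need about $2D$ slots. If the test only floods a flag, one bit suffices. Staggering $q-1$ such floods gives delay $D+O(D/q)$ with $q$ symbols.

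Short messages have also been studied for related tasks. Casteigts et al. [6] spread the largest of $N$ identifiers through an undirected graph in $2D+O(\log N)$ rounds with seven symbols. Kuhn and Oshman [7] prove bandwidth lower bounds for data aggregation in digraphs. To our knowledge, no earlier stopping rule attains delay $D+o(D)$ with a bounded alphabet, and no lower bound relates the alphabet to the delay in excess of $D$.

We determine this excess up to universal constant factors, for every alphabet size. The setting is that of deterministic synchronous rules which know $D$, work on all strongly connected digraphs of that diameter, and guarantee accuracy $\delta\ge2D\epsilon$. In particular:

- With one bit, the optimal excess lies between $\sqrt D/2-3$ and $\lceil2\sqrt D\rceil$.
- With a fixed number $q$ of symbols it is $\Theta(D^{1/q})$. Each further bit thus takes a square root of the excess, where staggering only halves it.
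- An excess of order $\log D$ takes $\log_2\log_2D\pm O(1)$ bits.
- A fixed excess $\Delta\ge0$ takes $\frac{1}{\Delta+1}\log_2D\pm O(1)$ bits. Messages essentially as long as those of [1] are needed for the least possible delay $D$.

The lower bound is the main result. It holds for all $\epsilon\le\delta$, so it also bounds the response time of [1], which is the case $\epsilon=\delta$. It allows each node to store and process every real number that it has received. The hard instances are ordinary scalar consensus iterations with fixed weights on $O(D^2)$ nodes.

Several ingredients are borrowed. Our rule keeps the local test of [1] and, like [6], broadcasts only the changes of a variable. It numbers time slots by a form of the combinatorial number system, which also underlies the binomial trade-offs of [8] and [9]. The lower bound uses indistinguishability of local views, as is standard for anonymous networks [10].

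Section II states the problem. Section III constructs the rule. Section IV proves the lower bound and derives the optimal delay, and Section V concludes.

**Notation:** For a digraph $\mathcal G=(\mathcal V,\mathcal E)$, $\mathcal N_i^-$ is the set of in-neighbors of $i$. We say that $i$ *listens to* these nodes. The distance from $j$ to $i$ is $d_{ij}$, and $D=\max_{i,j}d_{ij}$. We write $\mathbb N=\{0,1,\dots\}$, and $|r|$ for the sum of the digits of a tuple $r$ over $\mathbb N$.

## II. Local Stopping with a Finite Alphabet

### A. Consensus Algorithms

A *network* consists of a strongly connected digraph, a local numbering of the incoming links (*ports*) of each node, real initial states $x_i(0)$, and a row-stochastic matrix $(\alpha_{ij})$ with $\alpha_{ij}>0$ exactly when $j\in\mathcal N_i^-\cup\{i\}$. The states evolve by

$$x_i(k+1)=\sum_{j\in\mathcal N_i^-\cup\{i\}}\alpha_{ij}x_j(k). \tag{1}$$

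The disagreement $d(k)=\max_{i,j}|x_i(k)-x_j(k)|$ is nonincreasing and tends to zero. Following [1], the network is in *global $\epsilon$-consensus* at slot $k$ if $d(k)<\epsilon$. We denote the first such slot by $k_\epsilon$. Node $i$ is in *local $\epsilon$-consensus* at slot $k$ if $|x_i(k)-x_j(k)|<\epsilon$ for all $j\in\mathcal N_i^-$.

### B. Stopping Rules and Their Delay

Fix $q\ge2$. In slot $k$, node $i$ broadcasts a pair $(x_i(k),m_i(k))$ with $m_i(k)\in\{0,\dots,q-1\}\cup\{\bot\}$. Its *view* $V_i(k)$ consists of its own weights, its states $x_i(0),\dots,x_i(k)$, and the pairs received on each port in slots $0,\dots,k-1$. A *rule with $q$ symbols* is any map

$$m_i(k)=\mathcal Q(V_i(k)). \tag{2}$$

It is common to all nodes and may depend on $D$, $\epsilon$ and $\delta$. A node *stops* at the first slot in which it outputs $\bot$, and it outputs $\bot$ from then on. Thus $\bot$ stands for the silence of a stopped node.

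**Definition 1.** Let $0<\epsilon\le\delta$. A rule is an *$(\epsilon,\delta)$-rule with delay $T$* if, on every network of diameter $D$, no node stops before slot $k_\delta$ and every node has stopped by slot $k_\epsilon+T$.

For the analysis we let (1) continue after nodes stop. This loses no generality. Once any node has stopped, it is safe for all to stop. A node can therefore stop as soon as it receives $\bot$, and it then never uses later data from a stopped node.

In these terms, the method of [1] is an $(\epsilon,D\epsilon)$-rule with $D+1$ symbols and delay $D+1$. The general scheme of [1] broadcasts the whole monitoring state of a node. In (2) only the broadcast symbol is charged, so a lower bound for (2) covers that scheme as well.

## III. Local Stopping Rules with Short Messages

Each node will maintain a time stamp of the latest failure of local consensus that it knows of. With $q$ symbols, the stamp has only $q$ possible next values. We choose these values so that the node where a failure occurs may need several slots to raise its stamp, while all other nodes relay the stamp without losing any time.

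### A. Marks

Let $\Delta\ge0$ and $T=D+\Delta$. Fix integers $1\le a\le q-1$ and $1\le K\le\Delta+1$ such that

$$T\le aKP,\qquad P:=\binom{q-a+\Delta+1-K}{q-a}. \tag{3}$$

Put $g=\Delta+1-K$. A *label* is a pair $(n;r)$ with $n\in\mathbb N$, $r\in\mathbb N^{q-1-a}$ and $|r|\le g$. List the labels in lexicographic order and assign an integer, called a *mark*, to each. The label $(0;0)$ has mark $0$. The mark $w$ of any later label $(n;r)$ exceeds the preceding mark by the *gap*

$$\gamma(w)=g+1-|r|.$$

We identify labels with their marks. The sum of $g+1-|r|$ over all $r$ counts the tuples in $\mathbb N^{q-a}$ with digit sum at most $g$, so it equals $P$. Hence $(n;0)$ has mark $nP$.

Every mark $w=(n;r)>0$ has a *parent* $\pi(w)<w$. If $r\ne0$, the parent is obtained by lowering the last nonzero digit of $r$ by one. If $r=0$, it is $(\max\{n-a,0\};0)$. The allowed successors of a mark $v$ are

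$$S(v)=\{v\}\cup\{w:\ \pi(w)\le v<w\}.$$

**Lemma 1.**

(a) $|S(v)|\le q$ for every mark $v$.

(b) For every mark $w>0$ there are marks $w_0<\dots<w_\nu=w$, with $\nu\ge1$ and $w_{l-1}=\pi(w_l)$, such that $w_0\le\max\{0,w-T\}$ and $\gamma(w)+\nu\le\Delta+2$.

*Proof.* (a) Let $v=(n;r)$, and let $w=(n';r')$ satisfy $\pi(w)\le v<w$. If $r'=0$, then $n<n'\le n+a$, which gives $a$ possibilities. Otherwise let $c$ be the position of the last nonzero digit of $r'$. The two inequalities force $n=n'$ and $(r_1,\dots,r_c)=(r'_1,\dots,r'_{c-1},r'_c-1)$. So $v$ and $c$ determine $w$, which gives at most $q-1-a$ further possibilities.

(b) Let $w=(n;r)$. Taking parents $|r|$ times leads to $(n;0)$. Take parents $K$ more times, or until $0$ is reached. The result is at most $\max\{0,w-aKP\}\le\max\{0,w-T\}$. Moreover, $\gamma(w)+\nu\le g+1+K=\Delta+2$. ∎

### B. Design of the Rule

Let $\theta_i(k)$ be one plus the last slot before $k$ at which node $i$ was not in local $\epsilon$-consensus, and let $\theta_i(k)=0$ if there is no such slot. The stamp of node $i$ starts at $z_i(0)=0$ and is updated by

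$$z_i(k+1)=\max\Big\{w\in S(z_i(k)):\ w\le\max\big\{\theta_i(k+1),\max_{j\in\mathcal N_i^-\cup\{i\}}z_j(k)\big\}\Big\}. \tag{4}$$

The set in (4) always contains $z_i(k)$. The node broadcasts the rank of its new stamp in $S(z_i(k))$, with ranks counted from $0$. By Lemma 1(a), this takes $q$ symbols.

---

**Algorithm 1:** Local stopping with $q$ symbols, at node $i$

*Initialization:* Set $z_i(0)=0$ and $m_i(0)=0$. Store the stamp $0$ for each in-neighbor.

*In slot $k=0,1,\dots$:*

1. Broadcast $(x_i(k),m_i(k))$ and receive the pairs of the in-neighbors. If one of them contains $\bot$, stop at slot $k+1$.
2. For each in-neighbor $j$, replace its stored stamp $v$ by the element of rank $m_j(k)$ in $S(v)$. The result is $z_j(k)$.
3. Compute $\theta_i(k+1)$, and then $z_i(k+1)$ by (4). Let $m_i(k+1)$ be the rank of $z_i(k+1)$ in $S(z_i(k))$.
4. If $k+1-z_i(k+1)\ge T$, stop at slot $k+1$.

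---

A node that is still running has only received correct ranks. Its stamp therefore agrees with the recursion (4) run forever at all nodes, which we now analyze.

**Lemma 2.**

(a) $z_i(k)$ is nondecreasing in $k$, and $z_i(k)\le k_\epsilon$.

(b) If $j\in\mathcal N_i^-$, then $z_i(k+1)\ge z_j(k)$.

(c) If $w>0$ is a mark with $z_i(k)\ge\pi(w)$ and $\theta_i(k+1)\ge w$, then $z_i(k+1)\ge w$.

*Proof.* (a) Monotonicity is clear. Local consensus never fails from slot $k_\epsilon$ on, so $\theta_i(k)\le k_\epsilon$ always. The bound on $z_i(k)$ follows by induction.

(b) The case $k=0$ is trivial. Let $k\ge1$ and assume $z_i(k)\ge z_j(k-1)$. We may suppose $z_j(k)>z_i(k)$. Then $j$ has just changed its stamp, so $\pi(z_j(k))\le z_j(k-1)\le z_i(k)$. Thus $z_j(k)$ belongs to the set in (4).

(c) Either $z_i(k)\ge w$ already, or $w$ belongs to the set in (4). ∎

**Theorem 1.** If (3) holds and $\delta\ge2D\epsilon$, then Algorithm 1 is an $(\epsilon,\delta)$-rule with $q$ symbols and delay $D+\Delta$.

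*Proof.* By Lemma 2(a), every node has stopped by slot $k_\epsilon+T$.

Let $k$ be the first slot at which any node stops, and let $i$ be such a node. Then $z_i(k)\le k-T$. Let $w$ be the next mark after $z_i(k)$, so that $w\le k-T+\gamma(w)$. Take $w_0,\dots,w_\nu$ from Lemma 1(b). Then

$$w-1+\nu+(D-1)\le k, \tag{5}$$

and in particular $w-1<k$.

Suppose that some node $u$ with $d_{iu}\le D-1$ is not in local $\epsilon$-consensus at slot $w-1$. Then $\theta_u(t)\ge w$ for all $t\ge w$. Since $u$ did not stop at slot $w-1$, we have $z_u(w-1)\ge\max\{0,w-T\}\ge w_0$. Applying Lemma 2(c) to $w_1,\dots,w_\nu$ in turn gives $z_u(w-1+\nu)\ge w$. Lemma 2(a),(b) and (5) now give $z_i(k)\ge w$, a contradiction.

So all nodes $u$ with $d_{iu}\le D-1$ are in local $\epsilon$-consensus at slot $w-1$. Summing along a shortest path from any node $j$ to $i$, as in [1, Lemma 1], gives $|x_j(w-1)-x_i(w-1)|<D\epsilon$. Therefore $d(w-1)<2D\epsilon\le\delta$, and $k_\delta\le w-1<k$. ∎

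**Corollary 1.** Let $\delta\ge2D\epsilon$ and $\Delta\ge0$. An $(\epsilon,\delta)$-rule with $q$ symbols and delay $D+\Delta$ exists in each of the following cases:

(a) $q=2$ and $\Delta\ge2\sqrt D$;

(b) $8(D+\Delta)\le\binom{q+\Delta+1}{q}$.

*Proof.* (a) Take $a=1$ and $K=\lfloor\Delta/2\rfloor+1$. Then $aKP=K(\Delta+2-K)\ge\Delta^2/4+\Delta\ge D+\Delta$.

(b) Put $h=\Delta+1$ and $n=q+h$. If $q\le h$, take $a=1$ and $K=\lfloor n/(2q)\rfloor$, so that $n/(4q)\le K\le h$. A random $(q-1)$-subset of an $(n-1)$-set avoids $K$ given elements with probability at least $1-K(q-1)/(n-1)\ge1/2$. Hence

$$aKP=K\binom{n-1-K}{q-1}\ge\frac{n}{8q}\binom{n-1}{q-1}=\frac18\binom nq .$$

If $h<q$, take $K=1$ and $a=\lfloor n/(2h)\rfloor\le q-1$. Then $aKP=a\binom{n-1-a}{h-1}$, and the same estimate applies with $q$ and $h$ exchanged. ∎

In case (a) the rule is very simple. The marks are the multiples of $P\approx\Delta/2$, and the bit $1$ announces that the stamp advances to the next mark.

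**Remark 1.** Run Algorithm 1 with $D+1$ in place of $D$. The proof then shows that *all* nodes are in local $\epsilon$-consensus at slot $w-1$, which is the guarantee of [1]. Thus one bit gives an $(\epsilon,D\epsilon)$-rule with delay $D+1+\lceil2\sqrt{D+1}\rceil$. The cost in memory is one integer per in-neighbor, in addition to $k$, $\theta_i$ and $z_i$. Since only the outcome of the local test is used, the rule also applies to vector states under any norm.

## IV. Limits on Sensitivity

We now show that the condition in Corollary 1(b) is necessary up to a constant factor in $D$.

**Theorem 2.** Let $q\ge2$, let $\Delta\ge-1$ be an integer, and let $0<\epsilon\le\delta$. If there is an $(\epsilon,\delta)$-rule of the form (2) with $q$ symbols and delay $D+\Delta$, then

$$D<8\binom{q+\Delta+1}{q}.$$

Fix such a rule, and put

$$h=\Delta+1,\qquad B=\binom{q+h}{q},\qquad \eta=\frac{\epsilon}{8D\delta}.$$

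Suppose for a contradiction that $D\ge8B$.

The idea is to send a pulse of disagreement down a line of nodes. A distant observer must tell whether the line ends before some position $s$ or continues past it. News from position $s$ onward reaches the observer only through nodes that also relay news from earlier positions. We arrange these nodes so that, for lack of symbols, the later news looks like earlier news until the observer's deadline has passed.

### A. Test Networks

Consider a node with state $0$, one in-neighbor and weights $1/2,1/2$. Define $\sigma(k)$ recursively as its symbol at slot $k$ when it has received $(0,\sigma(0)),\dots,(0,\sigma(k-1))$. We call the sequence $(0,\sigma(k))_{k\ge0}$ the *idle input*.

A *circuit* is a finite acyclic digraph whose nodes run (1) and (2). Every node has an additional port $0$, on which it receives the idle input. The nodes are of two kinds.

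- **Line nodes.** There are four lines, with nodes $p_t^+$, $p_t^-$, $\bar p_t^+$ and $\bar p_t^-$ for the *positions* $0\le t\le2D$. In each line, node $t\ge1$ listens only to node $t-1$, with weight $1-2\eta$, and to port $0$, with weight $\eta$. Node $0$ listens only to port $0$, with weight $1-\eta$. All self-weights are $\eta$. The node $p_0^\pm$ starts at $\pm\delta$, and the others start at $0$.
- **Plain nodes.** A plain node starts at $0$ and puts equal weights on itself and on all its ports. It listens to $p_t^+$ if and only if it listens to $p_t^-$.

By induction, the state of $p_t^\pm$ at slot $k$ is $\pm\delta\binom kt(1-2\eta)^t\eta^{k-t}$ for $k\ge t$, and $0$ before. All other states remain $0$, because the two signs cancel. Using $4D\eta\le1/2$ and $\binom kt\le k^{k-t}$, we get

$$x_{p_k^+}(k)-x_{p_k^-}(k)\ge\delta\qquad(k\le2D), \tag{6}$$

$$|x_{p_t^\pm}(k)|\le\delta k\eta\le\epsilon/8\qquad(t<k\le D). \tag{7}$$

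We extend circuits only by adding plain nodes that listen to existing nodes. This never changes what the existing nodes broadcast.

To turn a circuit into a network, choose:

- a set $U$ of its nodes that is closed under taking in-neighbors;
- an ordered list $L$ of distinct nodes of $U$;
- an integer $1\le e\le D-2$ such that every node of $U$ reaches $L$ in at most $e-1$ steps.

Both $U$ and $L$ must contain $p_t^+$ exactly when they contain $p_t^-$. Put $R=D-e$. Keep the nodes of $U$, and add a *return path* $u_1\to\dots\to u_R$, a path $f_1\to\dots\to f_e$ and an *observer* $o$. The node $u_1$ listens to the nodes of $L$, to $f_e$ and to $o$, in this order. Every node outside the return path listens to $u_R$ on port $0$, in place of the idle input. The added nodes start at $0$ and use equal weights. We call the result the *closure* of $(U,L,e)$.

**Lemma 3.** The closure is a network of diameter exactly $D$. At all slots, the nodes of $U$ have the same states as in the circuit, and the added nodes have state $0$. The node $u_R$ broadcasts the idle input in slots $0,\dots,R-2$. Hence the nodes of $U$ broadcast the same pairs as in the circuit in slots $0,\dots,R-1$.

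*Proof.* A node outside the return path reaches $u_1$ within $e$ steps, and $u_1$ reaches every node within $R$ steps. A node of the return path reaches every node outside it within $R$ steps. It also reaches the rest of the return path within $R$ steps, along the cycle $u_1,\dots,u_R,o$. The distance from $f_1$ to $o$ is exactly $e+R=D$.

The inputs of $u_1$ cancel in pairs, so the claim on states follows by induction on the slot. Finally, induction on $j\ge2$ and the definition of $\sigma$ show that $u_j$ broadcasts $(0,\sigma(k))$ for $k\le j-2$. ∎

Apply Lemma 3 with $e=1$ and with $U$ and $L$ consisting of all nodes. By (6), this network has $k_\delta>2D$. Therefore

$$\text{no node of a circuit outputs }\bot\text{ in slots }0,\dots,D-2. \tag{8}$$

### B. Masking the Pulse

A node of a circuit is *$s$-early* if it cannot be reached from any $p_t^\pm$ with $t\ge s$. Here every node reaches itself. The $s$-early nodes form a set that is closed under taking in-neighbors, and this set contains both barred lines.

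**Definition 2.** Let $s\le t\le2D$ and $\ell\ge1$. Position $t$ is *$(s,\ell,k)$-masked* if the circuit contains a path $c_1\to\dots\to c_\ell$ of plain nodes (the *carrier*) and an $s$-early plain node (the *decoy*) such that:

1. $c_1$ listens to $p_t^+$ and $p_t^-$;
2. apart from these two links and the links of the path, the carrier listens within the circuit only to $s$-early nodes;
3. $c_\ell$ and the decoy broadcast the same symbols in slots $0,\dots,k$.

Masking persists if $k$ is decreased or if $s$ is increased up to $t$. In all constructions below, each position receives a decoy of its own.

**Lemma 4.** By adding plain nodes:

(a) any position $t\ge s$ can be $(s,\ell,t+\ell-1)$-masked, for any $\ell\ge1$;

(b) an $(s,\ell,k)$-masked position can be $(s,\ell+1,k+1)$-masked.

*Proof.* (a) Attach a path of $\ell$ plain nodes to $p_t^\pm$ and a copy of it to $\bar p_t^\pm$. The end of the copy is the decoy. The subgraphs upstream of the two ends are isomorphic, including ports and weights. Their initial states differ only at position $0$, which is at distance $t+\ell$ from the ends. So the ends agree before slot $t+\ell$.

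(b) Append one plain node to the carrier and one to the decoy. The two new nodes have equal views through slot $k+1$. ∎

Lemma 4 uses only the finite speed of information. The next lemma uses the size of the alphabet to gain two slots in a single link.

**Lemma 5.** Let $I_1,\dots,I_q$ be disjoint nonempty intervals of positions. Suppose that every $t$ in their union is $(s,\ell_t,k)$-masked, and that $k+2\le D-2$. Then for some $c$, by adding two plain nodes per position, every $t\in I_c$ can be $(\min I_c,\ell_t+1,k+2)$-masked.

*Proof.* Number the intervals from left to right. Additions for different positions do not interfere. So if the lemma fails, each $I_c$ contains a position $t_c$ that cannot be masked as stated.

Add plain nodes $y_0,\dots,y_q$. The node $y_0$ listens to the decoy of $t_c$ on port $c$, for $c=1,\dots,q$. For $c\ge1$, the node $y_c$ is wired like $y_0$, except that its port $c$ listens to the end of the carrier of $t_c$.

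These $q+1$ nodes have equal views through slot $k+1$. By (8), two of them, $y_{c'}$ and $y_c$ with $c'<c$, also broadcast the same symbol at slot $k+2$. Keep only these two.

The node $y_c$ extends the carrier of $t_c$, and its other in-neighbors are $s$-early. The node $y_{c'}$ can be reached from $p_t^\pm$ only if $t<s$, or if $c'\ge1$ and $t\le t_{c'}$. In both cases $t<\min I_c$. Thus $y_{c'}$ is a $(\min I_c)$-early decoy for $t_c$ through slot $k+2$, contrary to the choice of $t_c$. ∎

The rule decides which of the $q$ intervals loses a slot. We now choose the intervals so that the losses add up to $h$ whatever it decides.

**Lemma 6.** There are a circuit and integers $s\ge0$, $\ell\ge1$ and $k$ with

$$k+1=s+h+\ell,\qquad s+h\le2B-2,\qquad k\le4B-4,$$

such that every position $t\in[s,2D]$ is $(s,\ell,k)$-masked.

*Proof.* Form a tree on the $B$ tuples $r\in\mathbb N^q$ with $|r|\le h$. Its root is $0$, and the parent of $r\ne0$ is obtained by lowering the last nonzero digit by one. The depth of $r$ is $|r|$. If the last nonzero digit of $r$ is the $c$th, its subtree consists of the tuples that agree with $r$ in the first $c-1$ digits and have $c$th digit at least $r_c$.

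Let $\omega_0,\dots,\omega_{2B-2}$ be the depth-first walk that starts and ends at the root, crosses each edge twice, and takes children in lexicographic order. First visits then occur in lexicographic order. The indices $t$ for which $\omega_t$ lies in the subtree of $r$ form an interval $I(r)$. We regard these indices as positions, and define

$$\lambda(s,t)=\min_{s\le j\le t}|\omega_j| .$$

We maintain a vertex $r$, with $s=\min I(r)$, and a slot $k$ such that

$$\text{every }t\in[s,2B-2]\text{ is }\big(s,\ k+1-t-\lambda(s,t),\ k\big)\text{-masked}. \tag{9}$$

*Start.* Take $r=0$ and $k=2B-2$. Then $s=0$ and $\lambda(0,t)=0$, so Lemma 4(a) gives (9).

*Step.* Suppose that $|r|<h$. For $c=1,\dots,q$ let

$$r^c=(r_1,\dots,r_{c-1},r_c+1,0,\dots,0).$$

These are vertices of the tree. They follow $r$ lexicographically and have disjoint subtrees. Hence the intervals $I(r^c)$ are disjoint and lie to the right of $s$.

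Apply Lemma 5 to them. Let $I(r')$ be the interval that it selects, and put $s'=\min I(r')$. Apply Lemma 4(b) twice to every position $t\le 2B-2$ to the right of $I(r')$. All positions in $[s',2B-2]$ are now masked with first parameter $s'$ through slot $k+2$. Their carriers have grown by one node inside $I(r')$ and by two nodes outside it. To obtain (9) for $r'$ and $k+2$, it remains to check that

$$\lambda(s',t)=\begin{cases}\lambda(s,t)+1,&t\in I(r'),\\ \lambda(s,t),&t>\max I(r').\end{cases} \tag{10}$$

The parent of $r'=r^c$ is $(r_1,\dots,r_c,0,\dots,0)$, which is $r$ or an ancestor of $r$. The walk stays in its subtree from index $s$ to index $s'$, and visits it at index $s'-1$. Therefore

$$\lambda(s,t)=\min\{|r'|-1,\ \lambda(s',t)\}\qquad(t\ge s').$$

For $t\in I(r')$ we have $\lambda(s',t)=|r'|$. For larger $t$ the walk has returned to the parent of $r'$, so $\lambda(s',t)\le|r'|-1$. This proves (10).

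*End.* Each step increases $r$ lexicographically, so there are at most $B-1$ steps. Thus the slot never exceeds $4B-4\le D-2$, as Lemma 5 requires, and the process ends with $|r|=h$. From index $s$ the walk needs at least $h$ moves to return to the root, so $s+h\le2B-2$.

Let $\ell=k+1-s-h$. By (9), this is the length of the carrier of $s$, so $\ell\ge1$. The depth changes by one at each move, so $\lambda(s,t)\ge h-(t-s)$. Hence every carrier in (9) has length at most $\ell$, and Lemma 4(b) extends it to length $\ell$. For $t>2B-2$ we have $t+\ell-1\ge k$, and Lemma 4(a) applies. ∎

### C. Proof of Theorem 2

Take the circuit of Lemma 6, and let $E$ be its set of $s$-early nodes, in a fixed order. For each $t\in[s,2D]$, append a plain node $v_t$ to the carrier of $t$ and a plain node $v'_t$ to its decoy. These two nodes broadcast the same pairs through slot $k+1$.

We form two closures, both with $e=\ell+2$.

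- In $\mathcal G_0$, the set $U$ consists of $E$ and the nodes $v'_t$. The list is $L=(E,v'_s,\dots,v'_{2D})$.
- In $\mathcal G_1$, the set $U$ consists of $E$, the nodes $p_t^\pm$ with $t\ge s$, their carriers, and the nodes $v_t$. The list is $L=(E,v_s,\dots,v_{2D})$.

By Definition 2, both sets $U$ are closed under taking in-neighbors, and each of their nodes reaches $L$ within $\ell+1$ steps. Since $\ell\le k+1$,

$$k+\ell+4\le2k+5\le8B-3\le D.$$

So $R=D-\ell-2$ satisfies $R\ge k+2$. By Lemma 3, both networks have diameter $D$, and $u_1$ receives the same pairs on the same ports in both through slot $k+1$. It follows that $u_j$ broadcasts the same pairs in both networks through slot $k+1+j$. The observer listens only to $u_R$, so it has the same view in both through slot

$$k+2+R=k+D-\ell=s+D+\Delta .$$

The network $\mathcal G_0$ contains $p_t^\pm$ only for $t<s$. By (7), it has $k_\epsilon\le s$. Its observer has therefore stopped by slot $s+D+\Delta$, and so has the observer of $\mathcal G_1$.

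But $s+D+\Delta\le2D$, while (6) gives $k_\delta>2D$ in $\mathcal G_1$. This contradicts Definition 1. ∎

**Remark 2.** The start and the end of the construction in Lemma 6 add $O(D)$ nodes per position, and each step adds at most four. So all networks in the proof have $O(D^2)$ nodes. For $\delta=2D\epsilon$, all their positive weights are $\Omega(D^{-2})$.

Theorem 2 remains true if each node also knows its own identifier, provided that the rule must work for all assignments of distinct identifiers from an infinite set. Indeed, the views through slot $2D$ in networks of the above form and size belong to a finite set. Infinitely many identifiers act identically on this set, and the proof can use only those.

### D. The Optimal Delay

Fix $\delta\ge2D\epsilon$, and let $T^*(q,D)$ be the least delay of an $(\epsilon,\delta)$-rule with $q$ symbols.

**Corollary 2.** Let $q\ge2$ and $D\ge162$, and let $H$ be the least integer in $\mathbb N$ with $\binom{q+H}{q}\ge D$. Then

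$$\frac H6\le T^*(q,D)-D+1\le9H .$$

*Proof.* For integers $h,c\ge1$,

$$\binom{q+ch}{q}\Big/\binom{q+h}{q}=\prod_{i=1}^q\frac{ch+i}{h+i}\ge\frac{(c+1)(c+2)}6 . \tag{11}$$

We have $1\le H\le\sqrt{2D}\le D/9$. For $\Delta=9H-1$, (11) gives $8(D+\Delta)\le16D\le\binom{q+9H}{q}$. Corollary 1(b) yields the upper bound.

Theorem 2 with $\Delta=-1$ shows that $h:=T^*(q,D)-D+1\ge1$. Theorem 2 and (11) then give $D<8\binom{q+h}{q}\le\binom{q+6h}{q}$, so $H\le6h$. ∎

The cases listed in Section I follow.

- For $q=2$, Theorem 2 gives $D<4(\Delta+3)^2$, and Corollary 1(a) gives the upper bound.
- For fixed $q$ we have $H=\Theta(D^{1/q})$.
- For $h=\Delta+1=\Theta(\log D)$, the estimates $(q/h)^h\le\binom{q+h}{q}\le(3+3h/q)^q$ show that the least alphabet has size $\Theta(\log D)$.
- For fixed $\Delta$ we have $\binom{q+\Delta+1}{q}=\Theta(q^{\Delta+1})$, so the least alphabet has size $\Theta(D^{1/(\Delta+1)})$.

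**Example 1.** Let $D=1000$. The counter of [1] has ten bits, and a one-bit flood restarted every $D$ slots has an excess delay of about $1000$ slots. Table 1 evaluates Theorems 1 and 2.

**Table 1:** Excess delay $\Delta$ for $D=1000$ and $\delta\ge2D\epsilon$

| Bits | $(a,K)$ | Attained by Algorithm 1 | Lower bound |
|---|---|---|---|
| 1 | (1, 33) | 64 | 14 |
| 2 | (1, 4) | 13 | 4 |
| 3 | (1, 1) | 6 | 2 |
| 4 | (4, 1) | 3 | 1 |
| 6 | (32, 1) | 1 | 1 |
| 10 | (1000, 1) | 0 | 0 |

**Remark 3.** The response time bound of [1, Theorem 2] is the sum of a detection term and the time that (1) needs to pass from global $\delta$-consensus to global $\epsilon$-consensus. Our results concern the detection term. Algorithm 1 does not shorten the other term, which depends on the weights and can dominate in slowly mixing networks.

## V. Conclusion

For deterministic synchronous rules on fixed digraphs of known diameter and unknown topology, and for accuracy $\delta\ge2D\epsilon$, the trade-off between message length and stopping delay is governed by $\binom{q+\Delta+1}{q}$. The counter of [1] can be cut to a single bit at a cost of $\Theta(\sqrt D)$ slots, and no amount of local memory or computation avoids this cost. The lower bound uses one-way links and a topology chosen against the rule. We have not determined the trade-off for undirected graphs, for known topologies, or for randomized rules.
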